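\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Optimal Equal Selection Using the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a decision maker who screens applicants one by one with a binary
classifier and wants the hire to be qualified as often as possible, subject to
Equal Selection (ES) fairness. Khalili, Zhang, and Abroshan proved that this
non-convex problem is solved by a linear program. Their proof, like the textbook
one from fractional programming, rescales every feasible rule and then invokes
compactness. We give a proof that does neither. It consists of one pigeonhole
inequality and one rule that attains it. The proof also shows that the linear
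program always has a solution, and that the optimal accuracy is the harmonic mean
of the two groups' best precisions. In addition, we solve the version with
differentially private sensitive attributes explicitly.
\end{abstract}

\section{Introduction}

When applicants compete for a single position, a classifier that meets the usual
fairness criteria can still give the position to the majority group almost every
time. Khalili, Zhang, and Abroshan \cite{KZA} therefore proposed \emph{Equal
Selection} (ES): a qualified hire from one group must be as likely as a qualified
hire from the other. They enforce ES by randomizing the output of a pre-trained
classifier. The accuracy of the resulting procedure is a ratio of two linear
forms. Their main theorem \cite[Theorem~2]{KZA} says that one may fix the
denominator at a specified value and maximize the numerator, which is a linear
program.

In this paper, we prove that theorem from the following observation. Take a fair
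rule that hires from each group only through the label at which that group is most
often qualified. No other rule can give a larger share of the hires to
\emph{both} groups. In a group whose share has not grown, the probability of a
qualified hire has not grown either. If the other rule is fair, that probability is
half of its accuracy. Hence the rule we started with is optimal. Our contributions
are the following.

\begin{enumerate}
\item We turn this observation into a proof of \cite[Theorem~2]{KZA} under its
original hypothesis. The proof takes two short paragraphs
(Appendix~\ref{app:proofs}). It uses no transformation of the feasible set, no
argument by contradiction, and no existence theorem for optima.

\item The same two paragraphs give an optimal rule and its accuracy in closed form.
The near-optimality guarantee \cite[Theorem~3]{KZA} follows at once.

\item For private sensitive attributes, we recover \cite[Theorem~4]{KZA} and show
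that it suffices to compare at most four explicit rules.
\end{enumerate}

\noindent\textbf{Related work.} Post-processing a classifier by a linear program is
due to Hardt \textit{et al.} \cite{HPS}. Emelianov \textit{et al.} \cite{EAG}
maximize precision under fairness constraints with a prescribed selection rate, so
their denominator is constant from the start. Cohen \textit{et al.} \cite{CLM}
study the false discovery rate of a screening policy under a testing budget.

The simplest earlier proof we know of \cite[Theorem~2]{KZA} normalizes the
denominator, a device of Charnes and Cooper \cite{CC}; see Bradley and Frey
\cite{BF} for homogeneous programs. The proof in \cite{KZA} is a longer form of
this argument. Section~\ref{sec:true} gives the shortest form we can and compares
it with ours.

Two of our ingredients are classical. The balancing weights and the harmonic mean
are familiar from diagonal zero-sum games \cite{Fer}. The pairing identity used in
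the private case is the basic step of the double description method of Motzkin
\textit{et al.} \cite{MRTT}. We have not seen either applied to ES, and we prove
everything that we use.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} states the
results, and Section~\ref{sec:example} works through an example. Derivations and
proofs are in the appendix.

\section{Model}\label{sec:model}

We use the model of \cite{KZA}. Applicants are independent copies of $(X,A,Y)$,
where $X$ is a feature vector, $A\in\{0,1\}$ is the sensitive attribute, and the
hidden label $Y\in\{0,1\}$ equals $1$ for a qualified applicant.

\medskip\noindent\textbf{Selection procedure.} A pre-trained classifier outputs
$R=r(X,A)\in\{0,1\}$. A \emph{rule} is a vector $\alpha\in[0,1]^4$. It accepts an
applicant with $(A,R)=(a,\hat y)$ with probability $\alpha_{a,\hat y}$, using an
independent coin. We write $Z=1$ for acceptance. The first accepted applicant is
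hired.

\medskip\noindent\textbf{Fairness and accuracy.} Let $E_a$ be the event that the
hire belongs to group $a$, and let $\tilde Y=1$ be the event that the hire is
qualified.

\begin{definition}[\cite{KZA}]
A rule satisfies ES, or is \emph{fair}, if
$\Pr\{E_0,\tilde Y=1\}=\Pr\{E_1,\tilde Y=1\}$. Its \emph{accuracy} is
$\Pr\{\tilde Y=1\}$.
\end{definition}

\section{Fair Selection Using Explicit Rules}\label{sec:results}

\subsection{Selection with true sensitive attributes}\label{sec:true}

Denote
\[
p_{a,\hat y}:=\Pr\{A=a,R=\hat y\},\qquad
c_{a,\hat y}:=\Pr\{A=a,R=\hat y,Y=1\},\qquad
\mu:=\min_{a,\hat y}p_{a,\hat y}.
\]
For a rule $\alpha$, put
\[
D_a:=\sum_{\hat y}\alpha_{a,\hat y}\,p_{a,\hat y},\qquad
N_a:=\sum_{\hat y}\alpha_{a,\hat y}\,c_{a,\hat y},\qquad
D:=D_0+D_1,\qquad N:=N_0+N_1.
\]
If $D>0$, then $\Pr\{E_a\}=D_a/D$ and $\Pr\{E_a,\tilde Y=1\}=N_a/D$ (see
Appendix~\ref{app:derive}). A most accurate fair rule is thus a solution of
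\begin{equation}\label{eq:P}
\max_{\alpha\in[0,1]^4,\ D>0}\ \frac{N}{D}\qquad\text{s.t.}\quad N_0=N_1.
\end{equation}
The linear program of \cite{KZA} is
\begin{equation}\label{eq:LP}
\max_{\alpha\in[0,1]^4}\ N\qquad\text{s.t.}\quad N_0=N_1,\quad D=\mu.
\end{equation}

\noindent\textbf{The explicit rule.} Assume $\mu>0$, as in \cite{KZA}. The
\emph{best precision} of group $a$ is
\[
q_a:=\max_{\hat y}\frac{c_{a,\hat y}}{p_{a,\hat y}}
=\max_{\hat y}\Pr\{Y=1\mid A=a,R=\hat y\}.
\]
Let $y_a$ be a label attaining it. Give group $a$ the share
$w_a:=q_{1-a}/(q_0+q_1)$, or $w_a:=1/2$ if $q_0=q_1=0$. Then
\[
w_0+w_1=1,\qquad 2q_0w_0=2q_1w_1=:\theta^*.
\]
So $\theta^*$ is the harmonic mean $2q_0q_1/(q_0+q_1)$, read as $0$ when
$q_0=q_1=0$. Define
\begin{equation}\label{eq:rule}
\alpha^*_{a,y_a}:=\frac{\mu\,w_a}{p_{a,y_a}},\qquad \alpha^*_{a,1-y_a}:=0,
\qquad a\in\{0,1\}.
\end{equation}

\begin{theorem}\label{thm:main}
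Assume $\mu>0$. Then $\alpha^*$ solves linear program \eqref{eq:LP}, and every
solution of \eqref{eq:LP} solves problem \eqref{eq:P}. The optimal accuracy is
$\theta^*$.
\end{theorem}

Theorem~2 of \cite{KZA} makes two assertions under the same hypothesis. The first
is that a solution of \eqref{eq:LP} solves \eqref{eq:P}. The second is that if
\eqref{eq:LP} has no solution, then \eqref{eq:P} has none.
Theorem~\ref{thm:main} contains the first and shows that the premise of the second
never holds.

\medskip\noindent\textbf{Comparison with the normalization proof.} Stripped down,
the earlier proof has three steps.
\begin{enumerate}
\item Map each feasible point $\alpha$ of \eqref{eq:P} to
$\alpha'=\mu\alpha/D(\alpha)$. Check that $\alpha'$ is fair, that
$D(\alpha')=\mu$, and that $\alpha'\in[0,1]^4$, the last because
$p_{a,\hat y}\alpha'_{a,\hat y}\le\mu\le p_{a,\hat y}$.
\item Check that the map preserves $N/D$, and carry optimality from \eqref{eq:LP}
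back to \eqref{eq:P}.
\item For the second assertion, use the map to see that the feasible set of
\eqref{eq:LP} is nonempty. It is also closed and bounded, so an existence theorem
provides a maximizer.
\end{enumerate}
After these steps one must still solve \eqref{eq:LP} to learn the optimum, and the
argument has not decided whether there is one. Our proof replaces the three steps,
and the solving of \eqref{eq:LP}, by the single chain \eqref{eq:bound} and the
substitution of \eqref{eq:rule}. It uses only finitely many arithmetic operations
and comparisons.

The closed form also makes the guarantee of \cite[Theorem~3]{KZA} transparent. Let
$\theta^{\mathrm{opt}}$ be the best accuracy among all ES-fair predictors,
including those not derived from $(A,R)$, and let $\rho:=\Pr\{Y=1\mid R=1\}$.

\begin{corollary}\label{cor:near}
Assume $\mu>0$ and $\Pr\{A=a\mid Y=1,R=1\}=\Pr\{A=a\mid R=1\}$ for both $a$. Then
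$\rho\le\theta^*\le\theta^{\mathrm{opt}}$. In particular,
$|\theta^{\mathrm{opt}}-\theta^*|\le|\theta^{\mathrm{opt}}-\rho|$.
\end{corollary}

\subsection{Selection with differentially private sensitive attributes}
\label{sec:private}

Now the applicant reports $\tilde A\in\{0,1\}$, obtained by flipping $A$ with
probability $1/(1+e^\epsilon)$ using an independent coin. The decision maker sees
the \emph{type} $T=(\tilde A,r(X,\tilde A))$ and accepts type $t$ with probability
$\beta_t$. Denote
\[
d_t:=\Pr\{T=t\},\qquad n_{a,t}:=\Pr\{T=t,A=a,Y=1\},\qquad
s_t:=n_{0,t}-n_{1,t},\qquad \tilde\mu:=\min_t d_t.
\]
Put $\tilde D(\beta):=\sum_t\beta_td_t$ and
$\tilde N(\beta):=\sum_t\beta_t(n_{0,t}+n_{1,t})$. The two programs in
\cite[Theorem~4]{KZA} are then (see Appendix~\ref{app:derive})
\begin{align}
\max_{\beta\in[0,1]^4,\ \tilde D(\beta)>0}\ &\tilde N(\beta)/\tilde D(\beta)
&&\text{s.t.}\quad \textstyle\sum_t s_t\beta_t=0,\label{eq:DP}\\
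\max_{\beta\in[0,1]^4}\ &\tilde N(\beta)
&&\text{s.t.}\quad \textstyle\sum_t s_t\beta_t=0,\quad
\tilde D(\beta)=\tilde\mu.\label{eq:DLP}
\end{align}
A type may now contain members of both groups, so we balance types against each
other. With $\mathbf e_t$ the unit vectors, call the following vectors
\emph{basic}:
\[
\mathbf e_k\quad(s_k=0),\qquad\qquad
s_i\mathbf e_j-s_j\mathbf e_i\quad(s_i>0>s_j).
\]
There are at most four of them. Each is nonnegative, is nonzero, and satisfies the
fairness equation.

\begin{theorem}\label{thm:private}
Assume $\tilde\mu>0$. If there is no basic vector, then neither \eqref{eq:DP} nor
\eqref{eq:DLP} is feasible. Otherwise, let $v$ be a basic vector with the largest
ratio $\tilde N(v)/\tilde D(v)$. Then $\beta^*:=\tilde\mu v/\tilde D(v)$ solves
\eqref{eq:DLP}, and every solution of \eqref{eq:DLP} solves \eqref{eq:DP}.
\end{theorem}

This gives both assertions of \cite[Theorem~4]{KZA}. It also shows that a fair rule
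that hires someone exists exactly when the $s_t$ are neither all positive nor all
negative.

\section{Numerical Example}\label{sec:example}

Table~\ref{tab} shows a synthetic instance with $\mu=0.05$, $q_0=0.9$, and
$q_1=0.6$. The shares are $w_0=0.4$ and $w_1=0.6$. Rule $\alpha^*$ has
$N_0=N_1=0.018$ and $D=0.05$, so its accuracy is $0.72$. Any rule gives at most
$40\%$ of the hires to group $0$ or at most $60\%$ to group $1$. A qualified hire
from that group then has probability at most $0.4\cdot0.9=0.6\cdot0.6=0.36$. Hence
no fair rule exceeds $0.72$.

\begin{table}[h]
\centering
\caption{A synthetic instance and its optimal ES-fair rule}\label{tab}
\begin{tabular}{ccccc}
\toprule
$(a,\hat y)$ & $p_{a,\hat y}$ & $c_{a,\hat y}$ & Precision & $\alpha^*_{a,\hat y}$\\
\midrule
$(0,0)$ & 0.60 & 0.060 & 0.1 & 0\\
$(0,1)$ & 0.20 & 0.180 & 0.9 & 0.1\\
$(1,0)$ & 0.15 & 0.015 & 0.1 & 0\\
$(1,1)$ & 0.05 & 0.030 & 0.6 & 0.6\\
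\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Limitations:} 1) The normalization proof is already short once it
is condensed. Our gain over it lies in needing fewer ingredients while producing
the solution, more than in the number of lines. 2) Normalization applies to any
homogeneous linear constraints, whereas the pigeonhole argument uses the form of
ES. 3) The claim of a simpler proof concerns Theorem~\ref{thm:main}. The proof of
Theorem~\ref{thm:private} avoids compactness and is explicit, but it is not shorter
than normalization.

\begin{thebibliography}{9}
\bibitem{KZA} M.~M. Khalili, X.~Zhang, and M.~Abroshan, ``Fair sequential selection
using supervised learning models,'' in \emph{Advances in Neural Information
Processing Systems}, vol.~34, 2021. arXiv:2110.13986.

\bibitem{HPS} M.~Hardt, E.~Price, and N.~Srebro, ``Equality of opportunity in
supervised learning,'' in \emph{Advances in Neural Information Processing Systems},
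vol.~29, 2016.

\bibitem{EAG} V.~Emelianov, G.~Arvanitakis, N.~Gast, K.~Gummadi, and P.~Loiseau,
``The price of local fairness in multistage selection,'' in \emph{Proc. IJCAI},
2019. arXiv:1906.06613.

\bibitem{CLM} L.~Cohen, Z.~C. Lipton, and Y.~Mansour, ``Efficient candidate
screening under multiple tests and implications for fairness,'' arXiv:1905.11361,
2019.

\bibitem{CC} A.~Charnes and W.~W. Cooper, ``Programming with linear fractional
functionals,'' \emph{Naval Research Logistics Quarterly}, vol.~9, pp.~181--186,
1962.

\bibitem{BF} S.~P. Bradley and S.~C. Frey, ``Fractional programming with
homogeneous functions,'' \emph{Operations Research}, vol.~22, no.~2, pp.~350--357,
1974.

\bibitem{Fer} T.~S. Ferguson, \emph{Game Theory, Part II: Two-Person Zero-Sum
Games}. Lecture notes, University of California, Los Angeles.

\bibitem{MRTT} T.~S. Motzkin, H.~Raiffa, G.~L. Thompson, and R.~M. Thrall, ``The
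double description method,'' in \emph{Contributions to the Theory of Games II}.
Princeton University Press, 1953.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Deriving the optimization problems from the model}\label{app:derive}

This subsection only connects the programs with the selection procedure. The proof
of Theorem~\ref{thm:main} does not depend on it.

Let $B$ be a property of an applicant, and let $\pi$ be the probability that
someone with property $B$ is hired. After a rejection the process starts afresh, so
$\pi=\Pr\{Z=1,B\}+\Pr\{Z=0\}\,\pi$. If $\Pr\{Z=1\}>0$, this gives
\[
\pi=\Pr\{Z=1,B\}/\Pr\{Z=1\}.
\]
In Section~\ref{sec:true} we have $\Pr\{Z=1,A=a\}=D_a$ and
$\Pr\{Z=1,A=a,Y=1\}=N_a$, which yields \eqref{eq:P}. In Section~\ref{sec:private}
we have $\Pr\{Z=1\}=\tilde D(\beta)$ and
$\Pr\{Z=1,A=a,Y=1\}=\sum_t\beta_tn_{a,t}$, which yields \eqref{eq:DP}.

To match the notation of \cite[Theorem~4]{KZA}, note that
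\[
(1+e^\epsilon)\Pr\{T=(\tilde a,\hat y),A=a,Y=y\}
=e^{\epsilon\,\mathbf 1\{a=\tilde a\}}\Pr\{r(X,\tilde a)=\hat y,A=a,Y=y\}.
\]
Summing over $a$ and $y$ as needed shows that the hypothesis there is
$\tilde\mu>0$. Likewise, the linear program there is \eqref{eq:DLP} with the
objective and both equations multiplied by $1+e^\epsilon$. (The free symbol $y$ in
its printed objective is to be read as $1$, as in its proof.)

\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any rule with $N_0=N_1$. Since $D_0+D_1=w_0D+w_1D$, some group $a$ has
$D_a\le w_aD$. For this group, $c_{a,\hat y}\le q_ap_{a,\hat y}$ gives
\begin{equation}\label{eq:bound}
N=2N_a\le 2q_aD_a\le 2q_aw_aD=\theta^*D.
\end{equation}

The entries of $\alpha^*$ lie in $[0,1]$ because $\mu\le p_{a,y_a}$. For both
groups, $\alpha^*$ has $D_a=\mu w_a$ and $N_a=\mu w_aq_a=\mu\theta^*/2$. So it is
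feasible for \eqref{eq:LP} with value $\mu\theta^*$, which is optimal by
\eqref{eq:bound}. Every solution of \eqref{eq:LP} therefore has $N/D=\theta^*$, and
by \eqref{eq:bound} it solves \eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
By Bayes' rule, the hypothesis gives $\Pr\{Y=1\mid A=a,R=1\}=\rho$, so $q_a\ge\rho$
for both $a$. Hence $\theta^*=w_0q_0+w_1q_1\ge\rho$. Since $\alpha^*$ is fair,
$\theta^*\le\theta^{\mathrm{opt}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Let $\beta\ge0$ satisfy $\sum_ts_t\beta_t=0$, and put
$S:=\sum_{s_i>0}s_i\beta_i=-\sum_{s_j<0}s_j\beta_j$. Comparing coordinates shows
that
\[
\beta=\sum_{k:\,s_k=0}\beta_k\mathbf e_k
+\sum_{i,j:\,s_i>0>s_j}\frac{\beta_i\beta_j}{S}\,(s_i\mathbf e_j-s_j\mathbf e_i).
\]
If $S=0$, then $\beta_t=0$ whenever $s_t\neq0$, and the second sum is omitted. Thus
$\beta$ is a nonnegative combination of basic vectors. If there are none, then
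$\beta=0$, which is feasible for neither program.

Otherwise, put $\tilde\theta:=\tilde N(v)/\tilde D(v)$. The linear inequality
$\tilde N\le\tilde\theta\tilde D$ holds at every basic vector, and hence at every
feasible point of either program. The vector $\beta^*$ is nonnegative and fair,
with $\tilde D(\beta^*)=\tilde\mu$ and $\tilde N(\beta^*)=\tilde\mu\tilde\theta$.
Its entries are at most $1$ because $d_t\beta^*_t\le\tilde\mu\le d_t$. So $\beta^*$
solves \eqref{eq:DLP}. Every solution of \eqref{eq:DLP} therefore has ratio
$\tilde\theta$ and solves \eqref{eq:DP}.
\end{proof}

\end{document}
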